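# Approximating the $L^1$ Difference of Functions Compressed in Different Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on an enormous domain is often stored as a small model, such as a decision diagram, a hidden Markov model, or a tensor network. Each of these combines the variables in some order or, more generally, along some tree. Models built along different trees are hard to compare. Even for two decision diagrams of width three, the exact distance is #P-hard to compute, and it is NP-hard to decide whether the inner product is nonzero.

We show that the $L^1$ difference $\sum_x |f(x)-g(x)|$ nevertheless has a fully polynomial randomized approximation scheme. The two trees are arbitrary, and one of the two models may be replaced by an unrestricted read-once branching program. The result extends to sums of any fixed number of models, at most one of them unrestricted, and to $L^p$ for every fixed integer $p\ge 0$. In particular, the total variation distance between two graphical models of bounded treewidth can be approximated with small relative error, even if their graphs are unrelated and both have hidden variables.

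## 1 Introduction

Feigenbaum, Kannan, Strauss, and Viswanathan [FKSV99] showed how to approximate the $L^1$ difference of two massive functions that were assembled without coordination. Their error is small relative to the difference itself, and their algorithm tolerates any order of arrival of the data. It does, however, have to read every nonzero value.

Many functions have far too many values to list. The set of packet headers accepted by a filter may be stored as a decision diagram, and a distribution of traffic may be stored as a graphical model. For such functions, lack of coordination takes a new form. One site reads a header field by field, while another interleaves the bits of several fields. Two statisticians fit different trees to the same variables. Converting one model to the order of the other can increase its size exponentially.

Equality of such models can be tested efficiently [FHS78, BCW80, GKST17], and sampling estimates their distance when it is a noticeable fraction of their total mass. Neither method measures a difference that is nonzero but exponentially small. Recent relative-error algorithms for products, Markov chains, and models of small treewidth process the two inputs along a common order or graph (see Section 4.2). We remove this requirement.

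> Let $f$ and $g$ be computed by *tree networks* on arbitrary, possibly different, trees. With probability $1-\delta$, one can approximate $\sum_x|f(x)-g(x)|$ to within a factor $1\pm\epsilon$, in time polynomial in the size of the two networks, $1/\epsilon$, and $\log(1/\delta)$. One of the networks may be replaced by an arbitrary read-once branching program.

Tree networks, defined in Section 2, include ordered binary decision diagrams (OBDDs), weighted automata on words of a given length, hidden Markov models, and graphical models of bounded treewidth. Their entries may have either sign, and their width is part of the input.

The algorithm rests on a way to eliminate one model from a sum.

> From the model $f$ alone, we sample a short list of points and a short list of linear relations among restrictions of $f$. For any fixed function $R$, with constant probability, the norm of $f+R$ is determined up to a polynomial factor by its values at these points and by how badly $R$ violates these relations.

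Restrictions of a network all share its tree, so the violations can be measured without referring to $f$. Repeating the elimination handles any fixed number of models.

The algorithm needs access to both models and is not a one-pass or sketching algorithm. The exponent of its running time grows with the number of models. For two read-once branching programs that both choose their order adaptively, we obtain a scheme for the number of disagreements when one of them changes its order a bounded number of times on each path. The case of two unrestricted programs remains open.

Section 2 defines the models. Section 3 contains the algorithm and its analysis. Section 4 derives consequences and compares them with earlier work.

## 2 Models of Computation

There are $m$ variables. Variable $i$ ranges over an explicitly listed alphabet $\Sigma_i$, which may have just one letter. For $X\subseteq[m]$, write $\Sigma_X=\prod_{i\in X}\Sigma_i$ and $\bar X=[m]\setminus X$. Our functions are rational-valued and have domain $\Omega=\Sigma_{[m]}$.

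### 2.1 Tree Networks

**Definition 1** A *tree network* of width $w$ consists of

- a rooted binary tree whose leaves are the $m$ variables,
- a table $F_i:\Sigma_i\to\mathbb Q^w$ at each leaf $i$,
- a bilinear map $B_t:\mathbb Q^w\times\mathbb Q^w\to\mathbb Q^w$ at each internal node $t$, and
- an output vector $z\in\mathbb Q^w$.

Let $X_t$ be the set of leaves below $t$. If $t$ has children $l$ and $r$, define $F_t$ on $\Sigma_{X_t}$ by $F_t(a,b)=B_t(F_l(a),F_r(b))$. The network computes $f=\langle z,F_{\rm root}\rangle$. ∎

An OBDD is an example. Its tree adds one variable at a time, and $F_t(a)$ is the indicator vector of the node reached after reading $a$.

**Lemma 2** *Let $f$ be computed by a tree network of width $w$.*

1. *For every node $t$ and every $y\in\Sigma_{\bar X_t}$, the function $f(\cdot,y)$ is a linear combination of the $w$ coordinates of $F_t$.*
2. *For every $X\subseteq[m]$, all $a_1,\dots,a_n\in\Sigma_X$, and all rationals $\alpha_j$, the function $\sum_j\alpha_j f(a_j,\cdot)$ has a network of width $nw$ on the same tree, in which the variables of $X$ have one-letter alphabets. This network can be built in polynomial time.*

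**Proof.** Once $y$ is fixed, every map on the path from $t$ to the root is linear. This gives the first statement. For the second, run $n$ copies of the network side by side, freeze the variables of $X$ at $a_j$ in copy $j$, and put the coefficients into the output vector. ∎

### 2.2 Free Programs

**Definition 3** A *free program* is a directed acyclic graph with one source. Each non-sink node reads a variable and has one outgoing edge for each letter of that variable. No path reads a variable twice. The source carries a row vector in $\mathbb Q^w$, each edge carries a $w\times w$ matrix, and each sink carries a column vector. The value at $x$ is the product of these along the path selected by $x$.

The program is *ordinary* if $w=1$ and all the numbers except those at the sinks equal 1. ∎

Ordinary free programs are the usual read-once branching programs. Different paths may read the variables in different orders.

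We assume that all paths to a node $v$ read the same set $X_v$ of variables, and that $X_v=[m]$ at the sinks. To arrange this, let $V(v)$ be the set of variables read at nodes reachable from $v$, including $v$ itself. On an edge $u\to v$, where $u$ reads $i$, insert dummy nodes with identity matrices that read $V(u)\setminus(V(v)\cup\{i\})$. Above the source, insert dummy nodes for the variables that are never read. The size grows polynomially.

Let $F_v(a)$ be the row vector accumulated by an assignment $a\in\Sigma_{X_v}$ that leads to $v$. On such assignments, the first statement of Lemma 2 holds for free programs as well. We use the word *model* for either a tree network or a free program.

### 2.3 Norms and Approximation

Fix an integer $p\ge0$, and put $P=\max(p,1)$. We take $|z|^0$ to be 1 for $z\neq0$ and 0 for $z=0$. For a measure $\nu$ on a finite set, put

$$N_\nu(\varphi)=\sum_a\nu(a)|\varphi(a)|^p,\qquad \|\varphi\|_\nu=N_\nu(\varphi)^{1/P}.$$

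The triangle inequality holds for $\|\cdot\|_\nu$, also when $p=0$. We write $\#$ for counting measure and omit it as a subscript. By Jensen's inequality, for a fixed $\varphi$ and a random measure $\mu$,

$$E\mu\le\nu\quad\Longrightarrow\quad E\|\varphi\|_\mu\le\|\varphi\|_\nu. \tag{1}$$

An estimate of $N$ is *within a factor* $\Lambda$ if it lies in $[N/\Lambda,\Lambda N]$. A fully polynomial randomized approximation scheme (FPRAS) achieves relative error $\epsilon$ with probability $1-\delta$, in time polynomial in the bit length of the input, $1/\epsilon$, and $\log(1/\delta)$. We use a theorem of Sinclair and Jerrum on self-reducible problems, in the following form.

**Theorem 4 ([SJ89])** *Suppose that the solutions of an instance $I$ are bit strings of a known polynomial length and can be recognized in polynomial time. Suppose that, given $I$ and a prefix, a randomized polynomial-time algorithm estimates the number of solutions having that prefix within a factor $\mathrm{poly}(|I|)$, with probability at least $3/4$. Then the number of solutions has an FPRAS.*

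## 3 The $L^1$ Difference of Models

### 3.1 The Idea of the Algorithm

Suppose that $f$ and $g$ are OBDDs with different orders. If two partial assignments $a$ and $b$ lead to the same node of $f$, then $f(a,\cdot)=f(b,\cdot)$. So, if $g$ is close to $f$, we expect $g(a,\cdot)$ to be close to $g(b,\cdot)$. The distance between these two restrictions is easy to compute, because both follow the order of $g$.

There are exponentially many partial assignments. We therefore sweep through $f$ and keep only a small weighted sample at each node. Thinning a sample may lose a rare assignment that carries much of the difference. Such an assignment must behave unlike the others at its node, and we can measure this before we discard it.

In general, we split $f-g$ at each node into two parts. One lies in a space of small dimension supplied by $f$, and sampling preserves its norm. The other is a residual that does not involve $f$. We bound all that the sweep loses by the sum of the residuals and a small sampling error.

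On a tree, many disjoint samples are in use at once, and their product may be too large to list. We measure each residual with all the other variables unsampled. The other samples are independent and unbiased, so they do not increase the residual in expectation. For this reason the losses add over the tree and do not multiply with its depth.

### 3.2 Construction of Projections and Samples

A *list* $\nu$ consists of rows $1,\dots,n$ with positive rational weights $\nu(a)$. We identify functions on the rows with vectors in $\mathbb Q^n$. Put $\kappa=(8w)^P$.

**Lemma 5** *Given a list $\nu$, a subspace $U\subseteq\mathbb Q^n$ of dimension $d\le w$, and $\gamma\in(0,1)$, one can compute a linear projection $\Pi$ onto $U$ and a probability vector $\pi$ on the rows, independent of each other, with the following properties.*

1. *For every $\varphi$, we have $E\,N_\nu(\Pi\varphi)\le\kappa N_\nu(\varphi)$.*
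2. *With probability at least $1-\gamma$, all $u\in U$ and all rows $a$ satisfy $\nu(a)|u(a)|^p\le\kappa\,\pi(a)N_\nu(u)$.*
3. *The entries of $\pi$ are proportional to positive integers whose sum is at most $2n$.*

*The procedure is randomized and takes time polynomial in the input length and $1/\gamma$.*

**Proof.** If $d=0$, take $\Pi=0$ and $\pi$ uniform. Otherwise, we find numbers $s(a)\ge0$, of sum at most 1, such that

$$\nu(a)|u(a)|^p\le(\kappa/2)\,s(a)N_\nu(u)\qquad\text{for all }u\in U. \tag{2}$$

We then take $\pi(a)$ proportional to $1+\lfloor ns(a)\rfloor$. This gives property 3, and it gives property 2 because $\pi(a)\ge s(a)/2$.

*The case $p\ge1$.* We construct a barycentric spanner of the unit ball of $U$, as in [AK04]. In a fixed coordinate system, this ball is a convex body with an exact membership test. It lies between Euclidean balls of radii $2^{-\rm poly}$ and $2^{\rm poly}$. For any linear functional, the ellipsoid method [GLS88] therefore finds a point of the ball, on a fixed grid of mesh $2^{-\rm poly}$, that attains at least half the maximum. For $p=1$, linear programming suffices.

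Start with any basis $u_1,\dots,u_d$ in the ball. For each $k$, approximately maximize over the ball the $k$'th coordinate with respect to this basis. If the point found has coordinate at least 2, substitute it for $u_k$ and repeat. A substitution at least doubles the absolute value of the determinant, so there are polynomially many. At the end, $\|u_k\|_\nu\le1$, and each coordinate functional has norm at most 4 on $U$.

By the Hahn–Banach theorem, each coordinate functional has an extension of norm at most 4 to the whole space. Approximately minimizing the dual norm over all extensions, which is again a convex program, gives a rational extension $\lambda_k$ of norm at most 8. Put $\Pi\varphi=\sum_k\lambda_k(\varphi)u_k$. Then $\|\Pi\varphi\|_\nu\le8d\|\varphi\|_\nu$, which gives property 1.

Put $s(a)=\frac1d\,\nu(a)\sum_k|u_k(a)|^p$. These numbers have sum at most 1. For $u\in U$, Hölder's inequality gives

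$$\nu(a)|u(a)|^p\le\nu(a)\Big(4\|u\|_\nu\sum_k|u_k(a)|\Big)^p\le(4d)^p\,s(a)N_\nu(u),$$

which implies (2).

*The case $p=0$.* Draw rows $b_1,\dots,b_d$ as follows. Let $L_j$ be the union of the supports of those $u\in U$ that vanish at $b_1,\dots,b_{j-1}$, and draw $b_j$ from $L_j$ with probability proportional to $\nu$. Each draw lowers the dimension of the vanishing subspace by one. Hence there is a unique element of $U$ that agrees with $\varphi$ on the drawn rows. Let $\Pi\varphi$ be this element.

If $\varphi$ vanishes on all drawn rows, then $\Pi\varphi=0$. If $j$ is the first index with $\varphi(b_j)\ne0$, then $\Pi\varphi$ is supported on $L_j$. Given the earlier draws, the probability that $\varphi(b_j)\neq0$ is at most $N_\nu(\varphi)/\nu(L_j)$. Summing over $j$ gives $E\,N_\nu(\Pi\varphi)\le dN_\nu(\varphi)$.

Let $h(a)$ be the probability that row $a$ is drawn, and suppose that $u\in U$ has $u(a)\ne0$. Some row in the support of $u$ is eventually drawn. Until that happens, the whole support lies in $L_j$. Thus the first such row is $a$ with probability $\nu(a)/N_\nu(u)$, and so $h(a)\ge\nu(a)/N_\nu(u)$.

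Repeat the drawing $O(n^2\log(2n/\gamma))$ times with fresh coins, and let $\hat h(a)$ be the fraction of runs in which $a$ appears. By Hoeffding's inequality, with probability at least $1-\gamma$, we have $h(a)\le\hat h(a)+1/n$ for all $a$. The numbers $s(a)=(\hat h(a)+1/n)/(d+1)$ sum to 1 and then satisfy (2). ∎

We now define a *thinning step* with parameter $\eta\in(0,1)$. Apply Lemma 5 with $\gamma=\eta^P/(4\kappa)$. Draw $K=\lceil4\kappa^3/\eta^{2P}\rceil$ rows independently from $\pi$, and give each draw of row $a$ the weight $\nu(a)/(K\pi(a))$. Call the resulting list $\mu$. Its length $K$ does not depend on $n$. Regarded as a measure on the rows of $\nu$, it satisfies $E[\mu\mid\Pi,\pi]=\nu$.

**Lemma 6** *Let $\Phi(a,y)$ be a function of a row $a$ and an element $y$ of a finite set with measure $\omega$, both fixed before the thinning step. Let $\Pi$ act on each column $\Phi(\cdot,y)$, and put $\rho=(I-\Pi)\Phi$. Define*

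$$A=\Big|\,\|\Pi\Phi\|_{\nu\times\omega}-\|\Pi\Phi\|_{\mu\times\omega}\Big|,\qquad C=\|\rho\|_{\nu\times\omega}+\|\rho\|_{\mu\times\omega}.$$

*Then*

$$\|\Phi\|_{\nu\times\omega}\le\|\Phi\|_{\mu\times\omega}+A+C, \tag{3}$$

$$E\,A\le\eta\,\|\Phi\|_{\nu\times\omega}, \tag{4}$$

$$E\,\|\rho\|_{\nu\times\omega}\le9w\,\|\Phi\|_{\nu\times\omega}. \tag{5}$$

**Proof.** For (3), apply the triangle inequality to $\Phi=\Pi\Phi+\rho$ under each of the two measures.

For (4), condition on $\Pi$ and $\pi$, and let $u\in U$. If property 2 of Lemma 5 holds, then $N_\mu(u)$ is an average of $K$ independent variables in $[0,\kappa N_\nu(u)]$, each with mean $N_\nu(u)$. Hence

$$E|N_\mu(u)-N_\nu(u)|\le\sqrt{\kappa/K}\;N_\nu(u).$$

If property 2 fails, the left side is still at most $2N_\nu(u)$. Failure has probability at most $\gamma$ and is independent of $\Pi$. Apply these bounds to each column of $\Pi\Phi$, and use property 1 together with $|\alpha-\beta|^P\le|\alpha^P-\beta^P|$ for $\alpha,\beta\ge0$. We get

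$$E\,A^P\le\big(\sqrt{\kappa/K}+2\gamma\big)\,\kappa\,N_{\nu\times\omega}(\Phi)\le\eta^PN_{\nu\times\omega}(\Phi).$$

Jensen's inequality gives (4). Property 1 and Jensen's inequality also give $E\|\Pi\Phi\|_{\nu\times\omega}\le8w\|\Phi\|_{\nu\times\omega}$, and (5) follows. ∎

### 3.3 The Algorithm

Let $f$ be a model of width $w$ with $S$ nodes. A *sweep* of $f$ visits its nodes and performs thinning steps with $\eta=1/(40S)$, using fresh coins for each step. At node $t$, each row of the list $\nu_t$ carries an assignment to $X_t$. The subspace $U_t$ is spanned by the coordinates of $F_t$, evaluated on these rows. The step produces a projection $\Pi_t$ and a list $\mu_t$.

- **In a tree network,** the list $\mu_i$ of a leaf has one row of weight 1 for each letter. Visit the internal nodes in a fixed order, children before parents. If $t$ has children $l$ and $r$, then $\nu_t=\mu_l\times\mu_r$. The final list is $\mu^*=\mu_{\rm root}$.
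- **In a free program,** visit all nodes in topological order. At the source, $\nu_t$ consists of the empty assignment, with weight 1. At any other node, $\nu_t$ contains a copy of $\mu_u$ for each edge $u\to t$, with every assignment extended by the letter of that edge. The final list $\mu^*$ is the concatenation of the lists $\mu_t$ at the sinks.

Let $R:\Omega\to\mathbb Q$ be any function, and put $D=f+R$. For a row $a$ of $\nu_t$, define the *residual*

$$\rho_t(a,y)=\sum_b(I-\Pi_t)_{ab}\,R(b,y),\qquad y\in\Sigma_{\bar X_t}, \tag{6}$$

where $R(b,y)$ is evaluated at the assignment carried by row $b$. Every column $f(\cdot,y)$ lies in $U_t$. Therefore

$$\rho_t=(I-\Pi_t)D. \tag{7}$$

Figure 1 gives the recursive estimator. Only $f_1$ is allowed to be a free program.

**Figure 1: Estimating the norm within a polynomial factor**

> **Algorithm** Estimate$(f_1,\dots,f_c)$
>
> 1. If $c=0$, return 0.
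> 2. Put $R=f_2+\dots+f_c$ and $D=f_1+R$. Sweep $f_1$.
> 3. For each step $t$ and each row $a$ of $\nu_t$, use (6) and Lemma 2 to write $\rho_t(a,\cdot)$ as a sum of $c-1$ tree networks. Let $r_{t,a}$ be the median of several independent calls of Estimate on this sum.
> 4. Return $\displaystyle \|D\|_{\mu^*}+\sum_t\Big(\sum_a\nu_t(a)\,r_{t,a}^P\Big)^{1/P}$.

### 3.4 Correctness

**Theorem 7** *Let $f$ be a model of width $w$ with $S$ nodes. Let $R:\Omega\to\mathbb Q$ be any function fixed before the sweep, and let $D=f+R$. Put*

$$e_t=\|\rho_t\|_{\nu_t\times\#},\qquad W=\|D\|_{\mu^*}+\sum_te_t.$$

*With probability at least $17/20$,*

$$\frac{\|D\|}{80S}\le W\le200\,wS\,\|D\|.$$

**Proof.** We follow a measure on $\Omega$ that begins as $\#$ and ends as $\mu^*$. Step $t$ will change it

$$\text{from}\quad M_t+\nu_t\times\omega_t\qquad\text{to}\quad M_t+\mu_t\times\omega_t, \tag{8}$$

where $\omega_t$ is a measure on $\Sigma_{\bar X_t}$, and both $M_t$ and $\omega_t$ are determined before the step.

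In a tree network, call a node *finished* if it is a leaf or has been visited. The current measure is the product of the lists $\mu_s$ over the maximal finished nodes $s$. Thus (8) holds with $M_t=0$, and $\omega_t$ is the product over those maximal finished nodes that lie outside the subtree of $t$. Disjoint subtrees use disjoint coins. By induction, every $\nu_s$ and every $\mu_s$ has expectation $\#$.

In a free program, the current measure after the first step is a sum. It has one term for each edge from a visited node $u$ to an unvisited node: the list $\mu_u$, extended by the letter of the edge, times $\#$ on the unread variables. It also has the term $\mu_s$ for each visited sink $s$. The edges entering $t$ contribute $\nu_t\times\#$, and the edges leaving $t$ contribute $\mu_t\times\#$. Thus (8) holds with $\omega_t=\#$. By induction, $E\nu_t$ is counting measure on the assignments that lead to $t$.

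In both cases we have the following two facts.

(a) $E[\nu_t\times\#]\le\#$.

(b) The measure $\omega_t$ is independent of $(\nu_t,\Pi_t,\mu_t)$, and $E\omega_t=\#$.

*The upper bound.* By (1), $E\|D\|_{\mu^*}\le\|D\|$. By (7), (5), (a), and (1), we have $E\,e_t\le9w\|D\|$. There are at most $S$ steps, so $E\,W\le10wS\|D\|$. By Markov's inequality, the upper bound fails with probability at most $1/20$.

*The lower bound.* Condition on the steps before $t$, and apply Lemma 6 with $\Phi=D$ and $\omega=\omega_t$. Call the two error terms $A_t$ and $C_t$. The function $z\mapsto(N_{M_t}(D)+z^P)^{1/P}$ is increasing and 1-Lipschitz on $z\ge0$. So, by (3), the change (8) lowers the norm of $D$ by at most $A_t+C_t$. Summing over the steps gives

$$\|D\|\le\|D\|_{\mu^*}+\sum_tA_t+\sum_tC_t. \tag{9}$$

By (a) and (b), $E[\nu_t\times\omega_t]\le\#$. Hence (4) and (1) give $E\sum_tA_t\le S\eta\|D\|=\|D\|/40$. With probability at least $19/20$, therefore, $\sum_tA_t\le\|D\|/2$.

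To bound $C_t$, condition only on $\nu_t$ and $\Pi_t$. This fixes $\rho_t$ and $e_t$. By (b) and the unbiasedness of thinning, both $\nu_t\times\omega_t$ and $\mu_t\times\omega_t$ have conditional expectation $\nu_t\times\#$. By (1),

$$E[C_t\mid\nu_t,\Pi_t]\le2e_t.$$

Thus $\Pr[C_t>40Se_t]\le1/(20S)$. With probability at least $19/20$, we have $C_t\le40Se_t$ for all $t$.

When both events hold, (9) gives $\|D\|/2\le40SW$. The three failure probabilities sum to $3/20$. ∎

### 3.5 Cost

**Theorem 8** *Fix integers $c\ge1$ and $p\ge0$. Let $f_1$ be given by a tree network or a free program, and let $f_2,\dots,f_c$ be given by tree networks on arbitrary trees. Then*

$$\sum_{x\in\Omega}|f_1(x)+\dots+f_c(x)|^p$$

*has an FPRAS.*

**Proof.** Let $L$ be the bit length of the input. We first show, by induction on $c$, that Estimate runs in polynomial time and returns $\|D\|$ within a factor $\mathrm{poly}(L)$, with probability at least $3/4$. The case $c=0$ is trivial.

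The sample size $K$ is polynomial in $w$ and $S$. In a tree network, each $\nu_t$ has at most $\max(K,\max_i|\Sigma_i|)^2$ rows. In a free program, it has at most $K$ rows for each incoming edge. By property 3 of Lemma 5, each weight is a product of at most $S$ rationals of $O(\log L)$ bits. Each entry of $F_t(a)$ is a sum of products in which every input number occurs at most once, so it also has polynomial length. Thus every call of Lemma 5 has an input of polynomial length, and the sweep takes polynomial time.

Line 3 creates polynomially many instances, each of polynomial length and with $c-1$ terms. Take the median of $O(\log L)$ calls for each. By induction and Chernoff's inequality, with probability at least $19/20$, every $r_{t,a}$ is within a factor $\Lambda=\mathrm{poly}(L)$ of $\|\rho_t(a,\cdot)\|$. Since

$$e_t^P=\sum_a\nu_t(a)\,\|\rho_t(a,\cdot)\|^P,$$

the output is then within a factor $\Lambda$ of $W$. It suffices to compute the $P$'th roots within a factor 2. Theorem 7 now gives success probability at least $4/5$. The margin over $3/4$ covers the exponentially small chance of failure in drawing from rational distributions with a bounded number of fair coins. This completes the induction.

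We next reduce the error. Let $Q$ be the product of all denominators in the input, so that $QD$ is integer-valued. As in [FKSV99], we regard a value as a range of indices. Let the *solutions* be the pairs $(x,j)$ with $0\le j<|QD(x)|^p$. Write each as a bit string of fixed polynomial length, with $x$ first. There are $Q^pN(D)$ solutions.

A prefix that ends within $x$ only shrinks some alphabets. The result is an instance of the same kind, unless an alphabet becomes empty, in which case the count is zero. So Estimate gives the number of extensions within a polynomial factor. If the prefix contains all of $x$, we evaluate $D(x)$ and count exactly. Theorem 4 now gives the FPRAS. ∎

The $L^1$ difference is the case $c=2$, $p=1$. The case $p=0$ counts the points at which two models disagree, the quantity called $F_0^{\neq}$ in [FKSV99]. Networks on the same tree can be added at the cost of adding their widths, so only the number of distinct trees has to be fixed.

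### 3.6 Algorithm for Two Adaptive Programs

Suppose that each node $v$ of a free program is labeled with an ordering of $\bar X_v$ that begins with the variable read at $v$. Sinks have the empty ordering. Call an edge $u\to v$ a *change* if the ordering at $v$ is not obtained by deleting the first entry of the ordering at $u$. An OBDD has a labeling with no changes. A program with one change on each path can already use polynomially many unrelated orders.

**Theorem 9** *Fix $k\ge0$. Let $g$ and $h$ be ordinary free programs, and let $h$ be given with a labeling that has at most $k$ changes on every path. Then $|\{x:g(x)\ne h(x)\}|$ has an FPRAS.*

**Proof.** Shrinking alphabets preserves the hypothesis. By Theorem 4, an estimate within a polynomial factor therefore suffices. We obtain one by induction on $k$.

Sweep $g$ with $p=0$, and take $R=-h$. Because $g$ is ordinary, each $U_t$ consists of the constant functions, and $\Pi_t$ copies the value at a single row $b$. Thus $\rho_t(a,\cdot)=h(b,\cdot)-h(a,\cdot)$. By Theorem 7, it remains to estimate the distance between polynomially many such pairs of restrictions.

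Run the two restrictions together from the source of $h$, with the variables of $X_t$ frozen at $a$ in one and at $b$ in the other. Until one of them crosses a change, their nodes have the same ordering, so they read the same variable. Stop just after the first change, or at the sinks. By dynamic programming over pairs of nodes, count exactly the partial assignments that stop at each pair $(u,v)$.

The required distance is the sum of these counts, each multiplied by the distance between the restricted subprograms at $u$ and $v$. For a pair of sinks, that distance is 0 or 1. This settles the case $k=0$. For any other stopping pair, the two subprograms have the same unread variables, and one of them has at most $k-1$ changes on every path. The inductive hypothesis applies to them. Taking medians controls the failure probability as before. ∎

### 3.7 Limitations

Approximation cannot be avoided, and the difference cannot be replaced by the inner product. The following argument is standard. Hardness of containment goes back to [FHS78].

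**Proposition 10** *Let $A$ and $B$ be accepted by OBDDs of width three with different orders. Computing $|A\Delta B|$ is #P-hard. It is NP-hard to decide whether $A\cap B$ is nonempty, and likewise for $A\setminus B$.*

**Proof.** Given a CNF formula, introduce a separate copy of a variable for each of its occurrences. Let $A$ contain the assignments to the copies that satisfy every clause. Let $B$ contain those in which all copies of each variable agree. Reading clause by clause gives width three for $A$, and reading variable by variable gives width three for $B$. The number of satisfying assignments is $|A\cap B|=(|A|+|B|-|A\Delta B|)/2$, and $|A|$ and $|B|$ are easy to compute. Complementing $B$ gives the last claim. ∎

## 4 Related Work

### 4.1 Relationship with Sketches and Equivalence Tests

The range-summable variables of [FKSV99] are computed by a program of constant width that reads the bits of an index in order. Membership in a range is computed in the same order, so the inner product of the two is easy to obtain. The recursive tensor sketches of Ahle *et al.* [AKK+20] similarly follow a tree that is fixed in advance. Neither construction provides a way to evaluate a sketch on a model with an unrelated tree.

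Fortune, Hopcroft, and Schmidt [FHS78] decide in polynomial time whether a read-once branching program and an OBDD are equivalent. Blum, Chandra, and Wegman [BCW80] give a randomized test for two read-once programs. Gurjar, Korwar, Saxena, and Thierauf [GKST17] test whether a sum of a fixed number of ordered algebraic programs, in different orders, is zero.

The tests of [FHS78] and [GKST17] are the closest predecessors of our algorithm. In particular, the idea of eliminating one term by applying its linear dependencies to the remaining terms, and then recursing, is from [GKST17]. For an equality test, any spanning set of dependencies will do. Theorem 7 shows how to sample and weight the dependencies so that their violations measure the distance, and it does so on trees of any depth.

Table 1 summarizes the situation for sets given by OBDDs. Unions can be approximated by ordinary sampling. The new entry is the last one.

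**Table 1: Relative-error approximability for sets given by OBDDs**

| | $\lvert A\rvert,\lvert B\rvert$ | $\lvert A\cap B\rvert,\lvert A\setminus B\rvert$ | $\lvert A\cup B\rvert$ | $\lvert A\Delta B\rvert$ |
|---|---|---|---|---|
| Common order | exact | exact | exact | exact |
| Different orders | exact | NP-hard | FPRAS | FPRAS (Theorem 8) |

### 4.2 Approximating the Total Variation Distance

The total variation distance of two distributions is half their $L^1$ difference. Computing it exactly is #P-hard even for product distributions [BGM+23]. Feng, Guo, Jerrum, and Wang [FGJW23] gave an FPRAS for that case. Later work treats Markov chains [FLL24], Bayesian networks on a common graph of small treewidth [BGM+24], and hard-core and Ising systems [FLY25]. Fu [F26] gives deterministic algorithms for mixtures and latent-tree models with a fixed number of hidden components or states. We know of no earlier scheme for general models of bounded treewidth on unrelated graphs.

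**Corollary 11** *Let two distributions on the same visible variables be the marginals of graphical models with nonnegative rational factors. The graphs and the hidden variables may differ. Suppose that all alphabets have size at most $q$, and that each model is given with a tree decomposition of width at most $k$. Then their total variation distance can be approximated with relative error $\epsilon$ and probability $1-\delta$, in time polynomial in the input length, $q^{k+1}$, $1/\epsilon$, and $\log(1/\delta)$.*

**Proof.** Root the decomposition. Assign each factor to one bag that contains its variables. For each visible variable, attach a leaf to one bag that contains it, and let the table of this leaf return the indicator vector of the letter. Duplicate bags so that each node has at most two children.

For a bag $t$, index the coordinates of $F_t(a)$ by the assignments to the bag. To obtain a coordinate, multiply the factors assigned at or below $t$ by the indicator that the variables attached below $t$ agree with $a$. Then sum over the variables that occur only in bags strictly below $t$.

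This vector is linear in the vector of each child. Subtrees with no attached leaves contribute constants, and nodes with one remaining child contribute linear maps. Absorb both into their neighbors. We obtain a tree network of width at most $q^{k+1}$. Its total mass can be computed exactly from the leaves up, so we can normalize it. Now apply Theorem 8 with $c=2$ and $p=1$. ∎

The union of the two graphs need not have small treewidth, and no lower bound on the probabilities is required. The corollary includes two hidden Markov models with polynomially many states that emit the visible variables in different orders.

### 4.3 Approximating the $L^2$ Difference and the Trace Distance

He, Myrisiotis, Nie, and Wan [HMNW26] study the trace distance between product quantum states. The case $p=2$ of Theorem 8 applies to a different class, consisting of pure states that may be entangled.

**Corollary 12** *Let two pure states be given, up to normalization, by nonzero tree networks with entries in $\mathbb Q[i]$, on arbitrary trees. Their trace distance has an FPRAS.*

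**Proof.** Call the two vectors $\varphi$ and $\psi$. The trace distance is $\|\psi-z^*\varphi\|/\|\psi\|$, where $z^*$ minimizes the numerator. Partial sums of $|\varphi|^2$ and $|\psi|^2$ can be computed exactly, since each is a network of squared width on a single tree. So we can compute both norms and sample $x$ with probability proportional to $|\varphi(x)|^2$.

The ratio $\psi(x)/\varphi(x)$ has mean $z^*$ and variance at most $\|\psi-z^*\varphi\|^2/\|\varphi\|^2$. Let $z$ be the average of $\lceil10/\epsilon\rceil$ independent ratios. With probability at least $9/10$,

$$\|\psi-z\varphi\|^2=\|\psi-z^*\varphi\|^2+|z-z^*|^2\|\varphi\|^2\le(1+\epsilon)\|\psi-z^*\varphi\|^2.$$

To make the networks real, double their widths and add a variable that selects the real or the imaginary part. Theorem 8 then approximates $\|\psi-z\varphi\|$. Repeating and taking the median gives the required confidence. ∎

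### 4.4 Earlier Work on Sampling

Lemma 5 assembles known techniques. Row sampling from a well-conditioned basis is due to Clarkson [C05] for $p=1$ and to Dasgupta *et al.* [DDH+09] for general $p\ge1$. Property 2 is a sensitivity bound in the sense of Langberg and Schulman [LS10]. The case $p=0$ is close to sampling in matroids [K98] and to code sparsification [KPS24].

For a single tree there are no residuals, and the sweep amounts to applying these techniques repeatedly. With $p=0$ and nonnegative entries, that case counts the inputs accepted by a nondeterministic automaton, for which Arenas, Croquevielle, Jayaram, and Riveros gave approximation schemes [ACJR21a, ACJR21b]. What is new here is the treatment of several trees, where the matrix being sampled can have exponential rank.

## References

[AKK+20] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In *Proc. SODA*, 2020.

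[ACJR21a] M. Arenas, L. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, 68(6), 2021.

[ACJR21b] M. Arenas, L. Croquevielle, R. Jayaram, and C. Riveros. When is approximate counting for conjunctive queries tractable? In *Proc. STOC*, 2021.

[AK04] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *Proc. STOC*, 2004.

[BGM+23] A. Bhattacharyya, S. Gayen, K. Meel, D. Myrisiotis, A. Pavan, and N. Vinodchandran. On approximating total variation distance. In *Proc. IJCAI*, 2023.

[BGM+24] A. Bhattacharyya, S. Gayen, K. Meel, D. Myrisiotis, A. Pavan, and N. Vinodchandran. Total variation distance meets probabilistic inference. In *Proc. ICML*, 2024.

[BCW80] M. Blum, A. Chandra, and M. Wegman. Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. *Inform. Process. Lett.*, 10(2), 1980.

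[C05] K. Clarkson. Subgradient and sampling algorithms for $\ell_1$ regression. In *Proc. SODA*, 2005.

[DDH+09] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 38(5), 2009.

[FKSV99] J. Feigenbaum, S. Kannan, M. Strauss, and M. Viswanathan. An approximate $L^1$-difference algorithm for massive data streams. In *Proc. FOCS*, 1999.

[FGJW23] W. Feng, H. Guo, M. Jerrum, and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2, 2023.

[FLL24] W. Feng, L. Liu, and T. Liu. On deterministically approximating total variation distance. In *Proc. SODA*, 2024.

[FLY25] W. Feng, H. Liu, and M. Yang. Approximating the total variation distance between spin systems. In *Proc. COLT*, 2025.

[FHS78] S. Fortune, J. Hopcroft, and E. M. Schmidt. The complexity of equivalence and containment for free single variable program schemes. In *Proc. ICALP*, 1978.

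[F26] Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[GKST17] R. Gurjar, A. Korwar, N. Saxena, and T. Thierauf. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. *Computational Complexity*, 26, 2017.

[HMNW26] K. He, D. Myrisiotis, J. Nie, and Z. Wan. Approximating the trace distance between product quantum states. arXiv:2608.01841, 2026.

[K98] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming*, 82, 1998.

[KPS24] S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. In *Proc. SODA*, 2024.

[LS10] M. Langberg and L. Schulman. Universal $\epsilon$-approximators for integrals. In *Proc. SODA*, 2010.

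[SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82(1), 1989.
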